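# A remark on the proof of Talagrand's deviation inequality

Claude

*Autonomous unpublished manuscript*

## Introduction.

Johnson and Schechtman [JS], extending a theorem of Talagrand [T1] on the discrete cube, showed that

$$\mathbf E\, e^{\frac14 d(t,\ \mathrm{conv}\,A)^2}\le \frac1{P(A)}$$

whenever $P$ is a product probability on a product of finite subsets of normed spaces, each of diameter at most one. Here $d$ is the distance in the $\ell_2$-sum. Their induction mixes two sections of $A$ in proportions $\alpha$ and $1-\alpha$, applies Hölder's inequality, optimizes $\alpha$, and then verifies by calculus that

$$\inf_{0\le\alpha\le1}\lambda^{-\alpha}e^{\frac14(1-\alpha)^2}\le 2-\lambda\qquad(0\le\lambda\le1).\tag{$*$}$$

The shortest earlier proof we know is Maurey's [Mau], which tensorizes an infimum convolution inequality for convex functions. It still needs Hölder's inequality, to preserve convexity, as well as the optimization and $(*)$. Pollard [P] trades $(*)$ for a concavity lemma. There are also proofs by coupling and relative entropy [Mar], [D], and by the entropy method [BLM], the last with a smaller constant.

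In this note we prove the same theorem, with the constant $\frac14$, without Hölder's inequality, the optimization, or $(*)$. We give each coordinate a random price and consider the cheapest way of moving $t$ into $A$. The average of the cheapest points lies in $\mathrm{conv}\,A$, and this is all the geometry required. The cost is estimated by an induction on the dimension in which convexity plays no part. Besides Jensen's inequality, the only estimates used are $1-e^{-u}\le u$ and $r(2-r)\le1$. As an application, a change in the distribution of the prices recovers, in the same setting, Talagrand's version [T2] with an arbitrary positive power of $P(A)$.

## The main results.

Fix normed spaces $(X_i,\|\cdot\|_i)$, $1\le i\le n$, finite sets $\Omega_i\subset X_i$ of diameter at most one, and probabilities $P_i$ on $\Omega_i$. Put

$$\Omega=\Omega_1\times\cdots\times\Omega_n,\qquad P=P_1\times\cdots\times P_n,$$

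and, for $A\subseteq\Omega$ and $t\in\Omega$,

$$\phi_A(t)=\inf\Big\{\Big(\sum_{i=1}^n\|t_i-z_i\|_i^2\Big)^{1/2}:\ z\in\mathrm{conv}\,A\Big\}.$$

We write $\mathbf E_t$ for expectation with respect to $P$. Both $1/0$ and an infimum over the empty set are read as $+\infty$.

**Theorem 1** [JS]. *For every $A\subseteq\Omega$,*

$$\mathbf E_t\, e^{\frac14\phi_A^2(t)}\le\frac1{P(A)}.$$

**Proof:** We may assume $P(A)>0$. Let the prices $w_1,\dots,w_n$ be independent of each other and of $t$, with $\Pr(w_i>s)=e^{-2s}$ for $s\ge0$. The least cost of moving $t$ into $A$ is

$$D_A(t,w)=\min_{y\in A}\ \sum_{i:\ y_i\ne t_i}w_i .$$

We show that

$$\tfrac14\phi_A^2(t)\le \mathbf E_w D_A(t,w)\qquad\text{for every }t\in\Omega,\tag{1}$$

$$\mathbf E_t\mathbf E_w\, e^{D_A(t,w)}\le\frac1{P(A)}.\tag{2}$$

The theorem follows, since $e^{\mathbf E_wD_A}\le\mathbf E_we^{D_A}$ by Jensen's inequality.

*Proof of (1).* Fix $t$. Let $y=y(w)\in A$ attain the minimum, with ties broken by a fixed ordering of $A$, and put $\theta_i=\Pr(y_i\ne t_i)$. The point $z=\mathbf E_w\,y$ belongs to $\mathrm{conv}\,A$, and $\|t_i-z_i\|_i\le\mathbf E_w\|t_i-y_i\|_i\le\theta_i$. Hence $\phi_A^2(t)\le\sum_i\theta_i^2$. On the other hand, $\Pr(w_i\le s)\le2s$, so

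$$\mathbf E_wD_A=\sum_i\int_0^\infty\Pr(y_i\ne t_i,\ w_i>s)\,ds\ \ge\ \sum_i\int_0^{\theta_i/2}(\theta_i-2s)\,ds=\frac14\sum_i\theta_i^2 .$$

*Proof of (2).* We use induction on $n$. The inequality is trivial when $P(A)=0$, and also when $n=0$, where $\Omega$ is a single point. Otherwise write $t=(t',x)$, $w=(w',w_n)$ and $P=P'\times P_n$, and let $A_x=\{t':(t',x)\in A\}$. Choose $v\in\Omega_n$ for which $m=P'(A_v)$ is largest, and put $\lambda_x=P'(A_x)/m\in[0,1]$.

We can either keep the last coordinate of $t$ or pay at most $w_n$ to make it $v$. Thus

$$D_A(t,w)\le\min\{D_{A_x}(t',w'),\ w_n+D_{A_v}(t',w')\}.$$

Exponentiate and average over $t'$ and $w'$. The mean of a minimum is at most the minimum of the means, so the induction hypothesis gives

$$\mathbf E_{t'}\mathbf E_{w'}\,e^{D_A}\le\frac1m\min\Big\{\frac1{\lambda_x},\ e^{w_n}\Big\}.$$

Since $\Pr(e^{w_n}>s)=s^{-2}$ for $s\ge1$,

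$$\mathbf E_{w_n}\min\Big\{\frac1{\lambda_x},\ e^{w_n}\Big\}=1+\int_1^{1/\lambda_x}\frac{ds}{s^2}=2-\lambda_x.\tag{3}$$

Finally, the mean of $\lambda_x$ under $P_n$ is $r=P(A)/m$. Therefore

$$\mathbf E_t\mathbf E_w\,e^{D_A}\le\frac{2-r}{m}\le\frac1{rm}=\frac1{P(A)}.\qquad\blacksquare$$

**Remark 2:** The identity (3) takes the place of the inequality $(*)$. It also accounts for the constant. Exponential prices of rate $2$ make (3) exact, and $\frac14\theta^2$ is then the area of the triangle under the line $\theta-2s$.

**Remark 3:** The norms were used only to get $\|t_i-z_i\|_i\le\theta_i$. Hence the proof applies equally to Talagrand's convex distance [T2] on a finite product space, whose square is the minimum of $\sum_i\nu\{y:y_i\ne t_i\}^2$ over probabilities $\nu$ on $A$. Also $\theta_i^p\le\theta_i^2$ for $2\le p<\infty$. So Theorem 1 holds with $\phi_{A,p}^p$ in place of $\phi_A^2$, where $\phi_{A,p}$ is the distance to $\mathrm{conv}\,A$ in the $\ell_p$-sum, as noted in [JS].

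The deviation inequality follows in the usual way.

**Corollary 4** [T1], [JS]. *Let $2\le p<\infty$ and $\sigma>0$. Suppose $f$ is convex on $\mathrm{conv}\,\Omega$ and $\sigma$-Lipschitz for the norm of the $\ell_p$-sum, and let $M$ be a median of $f$ under $P$. Then for $c>0$,*

$$P(|f-M|\ge c)\le4e^{-c^p/4\sigma^p}.$$

**Proof:** Let $A=\{t\in\Omega:f(t)\le a\}$. Then $f\le a$ on $\mathrm{conv}\,A$, so $f(t)\ge a+c$ forces $\phi_{A,p}(t)\ge c/\sigma$. By Remark 3 and Markov's inequality,

$$P(f\le a)\,P(f\ge a+c)\le e^{-c^p/4\sigma^p}.$$

Use this with $a=M$ and with $a=M-c$. $\blacksquare$

## An application.

We keep the setting of Theorem 1 and vary the rate of the prices. The resulting inequality is due to Talagrand, and $\beta=1$ is Theorem 1.

**Theorem 5** ([T2], Section 4.2). *For every $\beta>0$ and $A\subseteq\Omega$,*

$$\mathbf E_t\exp\Big(\frac{\beta}{2(1+\beta)}\,\phi_A^2(t)\Big)\le\frac1{P(A)^{\beta}}.$$

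**Proof:** Assume $P(A)>0$, and now take $\Pr(w_i>s)=e^{-(1+\beta)s}$. In the proof of (1) the line $\theta_i-2s$ becomes $\theta_i-(1+\beta)s$, which gives

$$\frac{\phi_A^2(t)}{2(1+\beta)}\le\mathbf E_wD_A(t,w).$$

By Jensen's inequality it remains to show that $\mathbf E_t\mathbf E_we^{\beta D_A}\le P(A)^{-\beta}$. In the notation of the proof of (2), the induction hypothesis gives

$$\mathbf E_{t'}\mathbf E_{w'}e^{\beta D_A}\le m^{-\beta}\min\{1/\lambda_x,\ e^{w_n}\}^\beta,$$

and (3) becomes

$$\mathbf E_{w_n}\min\{1/\lambda_x,\ e^{w_n}\}^\beta=1+\int_1^{1/\lambda_x}\beta s^{\beta-1}s^{-1-\beta}\,ds=1+\beta(1-\lambda_x).$$

Averaging over $x$ leaves $m^{-\beta}\big(1+\beta(1-r)\big)$. Since $1+\beta(1-r)\le e^{\beta(1-r)}\le r^{-\beta}$, this is at most $(rm)^{-\beta}=P(A)^{-\beta}$. $\blacksquare$

**Remark 6:** Several ingredients above have earlier sources. Induction on sections goes back to [T1]. The comparison with the largest section and the final step $r(2-r)\le1$ are as in [JS] and [Mau].

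Estimating the size of a set by optimizing random weights over it is the subject of Barvinok and Samorodnitsky [BS], who also argue by induction on sections and who credit the case of two-sided exponential weights to Talagrand. Hazan and Jaakkola [HJ] bound partition functions in a similar way with Gumbel weights. The closest relative of (2) that we know is the exponential moment version of their bound, due to Balog, Tripuraneni, Ghahramani and Weller ([BTGW], Section 3.1). A special case of it reads

$$\mathbf E\min_{y\in A}\prod_iT_{i,y_i}\le\frac1{P(A)},$$

where the $T_{i,x}$ are independent exponential variables with rates $P_i\{x\}$. One can also reach (2) from there, by letting $t_i$ be the $x$ that minimizes $T_{i,x}$, but the direct induction is shorter.

The choice between keeping a coordinate and moving to the largest section appears, with a fixed multiplicative threshold, in the algorithm of Etesami, Mahloujifar and Mahmoody [EMM] for Hamming distance. Gillott [G] obtains Talagrand's inequality on the cube, with weaker bounds, from a different random perturbation. None of these results is used in the proofs above. What we have not found elsewhere is the passage from random prices to the convex hull in (1), and with it the observation that Theorem 1 splits into (1) and (2) with no loss in the constant.

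## References

[BLM] S. Boucheron, G. Lugosi and P. Massart, On concentration of self-bounding functions, Electron. J. Probab. 14 (2009), 1884–1899.

[BS] A. Barvinok and A. Samorodnitsky, Random weighting, asymptotic counting, and inverse isoperimetry, arXiv:math/0302177.

[BTGW] M. Balog, N. Tripuraneni, Z. Ghahramani and A. Weller, Lost relatives of the Gumbel trick, Proc. ICML (2017), arXiv:1706.04161.

[D] A. Dembo, Information inequalities and concentration of measure, Ann. Probab. 25 (1997), 927–939.

[EMM] O. Etesami, S. Mahloujifar and M. Mahmoody, Computational concentration of measure: optimal bounds, reductions, and more, arXiv:1907.05401.

[G] B. Gillott, A generalisation of the concentration-of-measure phenomenon with applications to intersection problems, arXiv:2606.30351.

[HJ] T. Hazan and T. Jaakkola, On the partition function and random maximum a-posteriori perturbations, Proc. ICML (2012), arXiv:1206.6410.

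[JS] W. B. Johnson and G. Schechtman, Remarks on Talagrand's deviation inequality for Rademacher functions, arXiv:math/9201208.

[Mar] K. Marton, A measure concentration inequality for contracting Markov chains, Geom. Funct. Anal. 6 (1996), 556–571.

[Mau] B. Maurey, Some deviation inequalities, Geom. Funct. Anal. 1 (1991), 188–197.

[P] D. Pollard, A note on Talagrand's convex hull concentration inequality, arXiv:math/0611770.

[T1] M. Talagrand, An isoperimetric theorem on the cube and the Khintchine–Kahane inequalities, Proc. Amer. Math. Soc. 104 (1988), 905–909.

[T2] M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IHÉS 81 (1995), 73–205.
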